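# How many evaluations does it take to track a rapidly jumping Markov optimum?

Claude

*Autonomous unpublished manuscript*

**Abstract** When the optimum of a noisy objective is driven by a fast hidden Markov chain, stochastic approximation with a small step size finds only the optimum of the averaged objective. The Bayesian filter can do better, but it evaluates all $m$ states at every step. This paper studies how many evaluations are really needed when the model is known. The governing quantity is the guesswork $G$, the mean rank of the true state under the stationary prediction filter. Let $\ell$ be $\log m$ plus the mixing time. Suppose that the regimes are statistically distinguishable, the objective has bounded second moments, and the filter guesses the next state correctly with probability bounded below. We construct a two-time-scale algorithm that comes within $O((\log m)^{-1/2})$ of the Bayes value with $O(\ell^8G)$ evaluations per step on average. For the Gaussian regression model of LMS filtering, with separated unit parameter vectors, we prove a converse under the same conditions. Every algorithm that beats the zero estimate by a fixed amount needs, up to an additive constant, order $G/(B\ell^8)$ inner products per step. Here $B$ is a conditioning number, equal to one for orthonormal, equally likely parameter values. Both bounds hold for each individual chain. For orthonormal values and chains that branch $k$ ways and mix nearly as fast as this allows, we find the exact exponent. Let $\chi$ be the signal-to-noise ratio divided by $k^2-1$. As $m\to\infty$, averaging cannot be beaten if $\chi\le1$, and the cost of beating it is $m^{(2-\chi)_++o(1)}$ if $\chi>1$.

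**Keywords** Stochastic optimization · Tracking · Hidden Markov chain · Two-time scale · Guesswork · Oracle complexity

**Mathematics Subject Classification** 62L20 · 60J10 · 93E11 · 90C15 · 68Q17

## 1 Introduction

### 1.1 Motivation

Suppose that at each time $n$ we choose a point $x_n$ and pay $F(x_n,z_n)$. The law of the sample $z_n$ depends on a hidden Markov chain $\theta_n$ with $m$ states, which may jump at every step. Yin, Ion and Krishnamurthy [19] proved that a stochastic approximation algorithm with a small step size then follows an ordinary differential equation in which the chain is averaged out. They regarded the fast variation as a barrier to tracking and advised solving the averaged problem. They set aside the hidden Markov filter [10] because it needs the model and because its cost grows quickly with $m$.

This leaves two questions. When is the averaged optimum really the best available answer? When it is not, how much work is needed to improve on it? We take the model as known and study both questions over all algorithms.

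List the states in decreasing order of their conditional probability given the past, and let $G$ be the mean position of the true state in the list. Let $\ell$ be $\log m$ plus the mixing time, so that $\ell$ is small compared with $m$ for a fast chain with many states. The first two results below assume that the top of the list is correct with probability bounded away from zero.

Theorem 1 treats general objectives with bounded second moments and general observation laws that distinguish the regimes. It gives an algorithm that nearly attains the Bayes value with $O(\ell^8G)$ evaluations per step.

Theorem 2 treats the regression model of [19, Sect. 6.1], with Gaussian data and separated unit parameter vectors. It shows that any fixed gain over the zero estimate already costs $G$, up to a power of $\ell$ and a conditioning number. So for a well-conditioned fast chain, tracking a little costs about as much as tracking optimally.

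Theorem 3 evaluates the cost for orthonormal parameter values and a class of chains with $k$ equally likely successors per state. An example with $k=2$ is $\theta_{n+1}=2\theta_n+(\text{a fair bit})\bmod m$. For it the result reads as follows, as $m\to\infty$.

| Signal-to-noise ratio | Can averaging be beaten by a fixed amount? | Inner products per step |
|---|---|---|
| $\mathrm{SNR}\le3$ | no | none needed |
| $3<\mathrm{SNR}<6$ | yes | $m^{2-\mathrm{SNR}/3+o(1)}$, necessary and sufficient |
| $\mathrm{SNR}\ge6$ | yes | a power of $\log m$ suffices |

### 1.2 Perspective

*Tracking versus sequential decoding.* The closest earlier work is the theory of sequential decoding of tree codes. The effort of such a decoder has a Pareto tail, and its mean stays bounded below the cutoff rate but not above it [12,13,18]. Arikan [5] derived the converse from an inequality for guesswork, a notion studied by Massey [16]. Related tree searches have been analyzed for road tracking [8]. The idea that guesswork controls computation comes from these papers. The two thresholds in Theorem 3 are the capacity and the cutoff rate of the Gaussian random coding ensemble, as this theory would suggest.

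Those results concern a tree with a known root, and their converses concern decoders that explore it branch by branch. Here the transition graph is arbitrary, paths may recombine, and no state is ever revealed. Decisions are due without delay and must match the Bayes value. The lower bound allows an algorithm to skip difficult stretches, restart anywhere, return to old data, and query arbitrary linear combinations of parameter values. To our knowledge, neither a chain-by-chain characterization of the cost of tracking nor the exponent of Theorem 3 over all such algorithms was previously available.

*Context.* Stochastic approximation with a chain as slow as the iterates is analyzed in [20]. Thresholds for detecting or locating a hidden path, without regard to cost, are studied in [1,4,14,17]. In particular, the bound of [1] has a transition governed by the entropy rate. Backurs and Tzamos [6] give conditional worst-case lower bounds for finding the most likely path exactly.

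Our algorithm is built from familiar parts. Beam search is classical [2], and Duran-Martin [9] recently bounded the error of a single truncation in terms of the discarded mass. Doubling a list until a check succeeds is used in decoding [15], and the slow recursion is the exponential weights rule [7]. The main new step in the upper bound is a statistical check that reliably tells whether a search is still in contact with the chain. The change of measure in the lower bound is in the spirit of [3], and Lemma 8 uses Gallager's bounding method [11].

### 1.3 Outline

Section 2 describes the model and the algorithm. Section 3 bounds the value and the cost of the algorithm. Section 4 proves the lower bound. Section 5 works out the branching example and discusses the limits of the results.

## 2 Problem formulation and tracking algorithm

Logarithms are natural, a prime denotes transposition, and $s_+=\max(s,0)$. The letter $K$ stands for constants that may change from line to line and never depend on $m$, on the dimension, or on the transition matrix.

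### 2.1 Markov chain and observations

Let $\{\theta_n:n\in\mathbb Z\}$ be a stationary Markov chain on $\{1,\dots,m\}$, $m\ge3$, with transition matrix $P$ and positive stationary distribution $\nu$. The matrix may be one of the perturbed matrices of [19].

**(A1)** For some integer $\tau\ge1$, $P^\tau(u,v)\ge\nu_v/2$ for all $u,v$.

Every irreducible aperiodic chain has such a $\tau$, which we call its mixing time. The inequality persists for all higher powers of $P$. Put $\ell=\tau+\log m$.

Given the chain, the samples $z_n$ are independent, and $z_n$ has a positive density $p_{\theta_n}$ with respect to a fixed measure. Let $F(x,z)\ge0$ be the objective, where $x$ ranges over a set $\mathcal X$, and put $F_v(x)=\int F(x,\cdot)p_v$. For a probability vector $q$, let $x[q]$ minimize $\sum_vq(v)F_v(x)$. We assume that a measurable choice of minimizer exists. Thus $x[\nu]$ is the averaged optimum.

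Let $\pi_n$ be the law of $\theta_n$ given $\{z_j:j<n\}$. Let $R_n$ be the position of $\theta_n$ when the states are listed by decreasing $\pi_n$. Ties are always broken by label. Define
$$G=ER_0,\qquad V_*=EF(x[\pi_0],z_0). \tag{2.1}$$
No decision based on past samples has expected objective below $V_*$.

**(A2)** There are $\delta\in(0,1]$ and $K_0\ge1$ such that, with $\eta=\delta/32$:

(a) $\Pr(R_0=1)\ge\delta$;

(b) there are functions $f_v$ with $|f_v|\le K_0$ and $\left|\int f_vp_u-I_{\{u=v\}}\right|\le\eta$ for all $u,v$;

(c) $\int F(x,\cdot)^2p_v\le K_0^2$ for all $x$ and $v$.

Condition (a) says that the chain can be followed at all when computation is free. Condition (b) says that each regime can be tested against the others. Lemma 5 verifies it for regression models. No convexity is required.

An *evaluation* is the computation of one number $p_v(z_t)$, $f_v(z_t)$ or $F(x,z_t)$. At stage $n\ge0$, an algorithm makes $c_n$ adaptively chosen evaluations on $z_0,\dots,z_{n-1}$ and then outputs $x_n$. It knows the model and may randomize. Its value and cost are
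$$V=\limsup_{n\to\infty}\frac1n\sum_{t<n}EF(x_t,z_t),\qquad W=\limsup_{n\to\infty}\frac1n\sum_{t<n}Ec_t. \tag{2.2}$$

We also need filters that are told an earlier state. For $r\le t$, let
$$\mathcal G_{r,t}=\sigma(\theta_j,\ j\le r;\ z_j,\ j<t).$$
Let $\pi_{r,t}$ be the law of $\theta_t$ given $\mathcal G_{r,t}$. It depends only on $\theta_r,z_r,\dots,z_{t-1}$. Let $R_{r,t}$ be the rank of $\theta_t$ under $\pi_{r,t}$, and put $G_n=ER_{0,n}$. Listing by decreasing conditional probability is the best guessing order, so
$$G_n\le G_{n+1}\le G,\qquad \Pr(R_{r,t}=1)\ge\Pr(R_0=1). \tag{2.3}$$

### 2.2 Tracking algorithm

Set
$$\kappa=\frac{\eta}{2K_0^2},\quad L=\max\left\{\tau,\left\lceil\frac{5\log m}{\eta\kappa}\right\rceil\right\},\quad J=2\left\lceil\frac{4K_0^2\log m}{\eta^2}\right\rceil,\quad T=JL. \tag{2.4}$$
Then $10\le J\le L$ and $(\log m)^2\le T\le K\ell^2$. Divide time into blocks $\mathcal I_b=\{bT,\dots,(b+1)T-1\}$.

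A *search of width $N$* starts at a time $r$ from a probability vector $q_r$. At time $t\ge r$, its list $A_t$ consists of the $N$ states of largest weight $q_t$, omitting states of weight zero. It then computes
$$q_{t+1}(v)=\sum_{u\in A_t}q_t(u)\,p_u(z_t)\,P(u,v). \tag{2.5}$$
Write $\bar q_t$ for the normalized restriction of $q_t$ to $A_t$. The heaviest state $v_t$ is the *leader*.

The search is *anchored at $(r,u)$* if $q_r$ is the point mass at $u$. The *full search* has $q_r=\nu$ and $N=m$. A search *passes* on $\mathcal I_b$ if
$$\sum_{t\in\mathcal I_b}f_{v_t}(z_t)\ge2\eta T. \tag{2.6}$$

The algorithm has two parts.

*Step 1 (anchors).* At the end of block $b$, compute states $\gamma_t$, $t\in\mathcal I_b$, as follows. For $N=1,2,4,\dots$, as long as $N<m$, run the $T$ searches of width $N$ anchored at $(r,\gamma_r)$, $r\in\mathcal I_{b-1}$. Stop at the first search that passes on $\mathcal I_b$, and let $\gamma_t$ be its leaders. If none passes, or if $b=0$, use the leaders of the full search started at $bT$.

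*Step 2 (decisions).* During block $b\ge1$, run the $T$ searches of width $N_0=\lceil T^3G\rceil$ anchored at $(r,\gamma_r)$, $r\in\mathcal I_{b-1}$. Search $r$ proposes $x_t^r=x[\bar q_t^{\,r}]$. Output $x_t=x_t^r$ with probability $\lambda_t(r)$, where
$$\lambda_{bT}(r)=\frac1T,\qquad \lambda_{t+1}(r)\propto\lambda_t(r)\exp\{-\mu F(x_t^r,z_t)\},\qquad\mu=T^{-1/2}. \tag{2.7}$$
During block 0, output $x[\nu]$.

The recursion (2.7) has a small step size. It need not follow the chain, since its only job is to select a search that does.

## 3 Performance analysis

**Theorem 1** *Under* (A1) *and* (A2)*, the algorithm of Sect. 2.2 satisfies*
$$V\le V_*+\frac K{\sqrt{\log m}},\qquad W\le K\ell^8G,$$
*where $K$ depends only on $\delta$ and $K_0$.*

The proof occupies the next three subsections. We use the Hoeffding–Azuma inequality in the following form. If $n$ martingale differences each lie conditionally in an interval of length $a$, their sum is at least $s>0$ with probability at most $\exp\{-2s^2/(na^2)\}$.

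### 3.1 Survival of the true path

For a search started at $r$, let $S_t$ be the event that $\theta_j\in A_j$ for all $r\le j\le t$.

**Lemma 1** *The search of width $N$ anchored at $(r,\theta_r)$ satisfies*
$$\Pr(\theta_t=v,\,S_t\mid\mathcal G_{r,t})=\Pr(S_t\mid\mathcal G_{r,t})\,\bar q_t(v), \tag{3.1}$$
$$\Pr(S_t^c)\le(t-r)\Pr(R_0>N). \tag{3.2}$$

*Proof* Both statements are trivial for $t=r$. Let $t>r$. The lists $A_r,\dots,A_t$ are $\mathcal G_{r,t}$-measurable. By Bayes' formula and (2.5),
$$s(v)=\Pr(\theta_t=v,\,S_{t-1}\mid\mathcal G_{r,t})$$
is proportional to $q_t(v)$. This gives (3.1). It also shows that $A_t$ has the largest $s$-mass among sets of at most $N$ states. One competing $\mathcal G_{r,t}$-measurable set consists of the $N$ most likely states under $\pi_t$. Hence $\Pr(S_{t-1}\setminus S_t)\le\Pr(R_t>N)$, and summation gives (3.2). □

### 3.2 Reliability of the test

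We first show that a search which never meets the chain is very unlikely to pass.

**Lemma 2** *If each $v_t$ is a function of $\{z_j:j<t\}$, then*
$$\Pr\big(\text{(2.6) holds and }v_t\ne\theta_t\text{ for all }t\in\mathcal I_b\big)\le m^{-4L}.$$

*Proof* Given the whole chain and the samples before $t$, the mean of $f_{v_t}(z_t)$ is at most $I_{\{v_t=\theta_t\}}+\eta$. On the event in question, the centered terms therefore sum to at least $\eta T$. This has probability at most $\exp\{-\eta^2T/(2K_0^2)\}\le m^{-4L}$. □

The other direction is more delicate, because the true state could stay in the list without becoming the leader. The next bound rules this out, uniformly in the width.

**Lemma 3** *Consider a search of any width anchored at $(r,\theta_r)$ with $r\le bT$, or the full search started at $bT$. The probability that $S_{(b+1)T-1}$ occurs and the search does not pass on $\mathcal I_b$ is at most $3m^{-2}$.*

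*Proof* By stationarity take $b=0$, and write $S=S_{T-1}$. We compare the search with a filter that is told the state every $L$ steps. Put $r(t)=L\lfloor t/L\rfloor$ and $\mathcal F_t=\mathcal G_{r(t),t}$. Let $\tilde v_t$ be the most likely state under $\pi_{r(t),t}$, and define
$$\tilde p_t=\sum_v\pi_{r(t),t}(v)p_v,\qquad\bar p_t=\sum_v\bar q_t(v)p_v.$$
Both densities are $\mathcal F_t$-measurable, and $\tilde p_t$ is the conditional density of $z_t$ given $\mathcal F_t$. Sums and products over $t$ below range over $0\le t<T$.

*The informed filter has a high score.* Split the block into $J/2$ pieces of length $2L$. Given the past at the start of a piece, the state at its midpoint has law at least $\nu/2$. By (2.3) and (A2)(a), the conditional expected number of times with $\tilde v_t=\theta_t$ in the second half is at least $\delta L/2$.

The sum of $f_{\tilde v_t}(z_t)$ over the piece thus has conditional mean at least $\delta L/2-2\eta L=14\eta L$. It lies in an interval of length $4K_0L$. Hence
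$$\sum_tf_{\tilde v_t}(z_t)\ge6\eta T \tag{3.3}$$
except with probability at most $\exp\{-\eta^2J/(4K_0^2)\}\le m^{-2}$.

*A surviving search predicts almost as well.* For an anchored search, (3.1) shows that the measure $\Pr(S_t,\,z_t\in\cdot\mid\mathcal G_{r,t})$ has density $\Pr(S_t\mid\mathcal G_{r,t})\,\bar p_t$. Since $S_t\subset S_{t-1}$, induction shows that
$$\Pr\big(S,\ (z_0,\dots,z_{T-1})\in\cdot\mid\mathcal G_{r,0}\big)$$
has density at most $\prod_t\bar p_t(z_t)$. For the full search, this product is exactly the unconditional density of the samples.

For each fixed value of $(\theta_0,\theta_L,\dots,\theta_{(J-1)L})$, the product $\prod_t\tilde p_t(z_t)$ is a probability density in $(z_0,\dots,z_{T-1})$. Let $\Psi$ be the sum of these $m^J$ densities. The event $S\cap\{\prod_t\bar p_t(z_t)\le m^{-J-2}\Psi\}$ has probability at most $m^{-J-2}\int\Psi=m^{-2}$. On the rest of $S$,
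$$\sum_t\log\frac{\tilde p_t(z_t)}{\bar p_t(z_t)}\le(J+2)\log m. \tag{3.4}$$

*Comparison of the scores.* Let $g_t=f_{\tilde v_t}-f_{v_t}$. Then $|g_t|\le2K_0$. Because $v_t$ is the leader,
$$\int g_t\bar p_t\le\bar q_t(\tilde v_t)-\bar q_t(v_t)+2\eta\le2\eta.$$
Hoeffding's lemma gives $\int e^{\kappa g_t}\bar p_t\le\exp(2\eta\kappa+2\kappa^2K_0^2)=e^{3\eta\kappa}$. Conditioning successively on $\mathcal F_t$, we obtain
$$E\prod_te^{\kappa g_t(z_t)}\frac{\bar p_t(z_t)}{\tilde p_t(z_t)}\le e^{3\eta\kappa T}.$$
Except with probability at most $m^{-2}$, the product is at most $m^2e^{3\eta\kappa T}$. Together with (3.4) and (2.4), this yields
$$\kappa\sum_tg_t(z_t)\le3\eta\kappa T+(J+4)\log m\le4\eta\kappa T.$$
Dividing by $\kappa$ and subtracting from (3.3) gives (2.6). □

**Corollary 1** *For every $b\ge0$, $\Pr(\gamma_t\neq\theta_t\text{ for all }t\in\mathcal I_b)\le4m^{-2}$.*

*Proof* Step 1 chooses among at most $Tm$ searches. Their anchors are functions of samples from earlier blocks, so Lemma 2 applies to each of them. If $\gamma$ misses the chain, then either one of these searches passes without meeting it, or the full search does not pass. The total probability is at most $Tm^{1-4L}+3m^{-2}\le4m^{-2}$, since $T\le L^2$. □

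The bound does not involve the quality of the earlier anchors, so errors do not accumulate over blocks.

### 3.3 Cost and value

*Proof of Theorem 1* Fix $b\ge1$. In Step 1, the round of width $N$ uses at most $4T^2N$ evaluations. Suppose that no search of this width passes. Then either $\gamma$ missed the chain on $\mathcal I_{b-1}$, or the search anchored at $(r,\theta_r)$ does not pass for some $r\in\mathcal I_{b-1}$. By Corollary 1, (3.2) and Lemma 3, this has probability at most
$$2T^2\Pr(R_0>N)+7Tm^{-2}.$$
The next round, or the final full search, uses at most $8T^2N$ evaluations. Summing over powers of two below $m$, we have $\sum N\le2m$ and $\sum N\Pr(R_0>N)\le2G$. Thus Step 1 has expected cost at most $KT^4G$ per block. Step 2 costs at most $2T^2N_0+T^2\le5T^5G$ per block. Therefore $W\le KT^4G\le K\ell^8G$.

To bound the value, let $U_r$ be the event that $r$ is the first time in $\mathcal I_{b-1}$ with $\gamma_r=\theta_r$. Put $r^*=r$ on $U_r$, and $r^*=(b-1)T$ if no $U_r$ occurs. Fix $t\in\mathcal I_b$. The anchors depend only on samples before $bT$, so $U_r\in\mathcal G_{r,t}$.

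For the search of width $N_0$ anchored at $(r,\theta_r)$, (3.1) says that $\pi_{r,t}$ is a mixture of $\bar q_t$ and another law, the latter having weight $\Pr(S_t^c\mid\mathcal G_{r,t})$. Since $0\le F_v\le K_0$ and $x[\bar q_t]$ is optimal for $\bar q_t$,
$$\sum_v\pi_{r,t}(v)F_v(x[\bar q_t])\le\sum_v\pi_{r,t}(v)F_v(x[\pi_t])+K_0\Pr(S_t^c\mid\mathcal G_{r,t}).$$
Integrate over $U_r$ and sum over $r$. By (3.2), $\Pr(S_t^c)\le2TG/N_0\le2/T^2$. With Corollary 1, this gives
$$EF_{\theta_t}(x_t^{r^*})\le V_*+K_0(2/T+4m^{-2}). \tag{3.5}$$

Apply $e^{-s}\le1-s+s^2/2$, valid for $s\ge0$, to the normalizing constants in (2.7). This gives the usual pathwise bound
$$\sum_{t\in\mathcal I_b}\sum_r\lambda_t(r)F(x_t^r,z_t)\le\sum_{t\in\mathcal I_b}F(x_t^{r^*},z_t)+\frac{\log T}\mu+\frac\mu2\sum_{t\in\mathcal I_b}\sum_r\lambda_t(r)F(x_t^r,z_t)^2.$$
The variables $r^*$, $\lambda_t$ and $x_t^r$ are determined by the chain and the samples before $t$. Taking expectations and using (3.5) and (A2)(c), we get
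$$V\le V_*+K_0\left(\frac2T+\frac4{m^2}\right)+\frac{\log T+K_0^2}{\sqrt T}.$$
Since $T\ge(\log m)^2$, the theorem follows. □

The anchors also show that being told the state $T$ steps ago does not reduce the guesswork by much. This is needed for the lower bound.

**Lemma 4** *Under* (A1) *and* (A2)*, $G\le2T^2G_T$.*

*Proof* For each $r\in\mathcal I_0$, list the states in the order that $\pi_{r,T}$ would give if $\theta_r$ were $\gamma_r$. Interleave these $T$ lists and delete repetitions. The resulting order depends only on $z_0,\dots,z_{T-1}$. If $\gamma$ meets the chain on $\mathcal I_0$, the position of $\theta_T$ is at most $T\sum_rR_{r,T}$. Otherwise it is at most $m$. Corollary 1 and (2.3) give $G\le T^2G_T+4/m$, which suffices. □

## 4 Lower bound on the cost

### 4.1 Regression model

We now specialize to the setting of the LMS algorithm.

**(A3)** The sample is $z_n=(\varphi_n,y_n)$, where
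$$y_n=\varphi_n'a_{\theta_n}+e_n. \tag{4.1}$$
The variables $\varphi_n\sim N(0,I_d)$ and $e_n\sim N(0,\sigma^2)$, $\sigma>0$, are mutually independent and independent of the chain. The $a_v$ are unit vectors with $|a_u-a_v|\ge\delta_0>0$ for $u\ne v$. The objective is $F(x,z)=(y-\varphi'x)^2$, and $\mathcal X$ is the unit ball.

Put $s=1+\sigma^2$, and let $\psi_a$ be the $N(0,a)$ density. Let $\Pr_0$ be the law under which $\varphi\sim N(0,I_d)$ and $y\sim N(0,s)$ are independent. The densities of the regimes with respect to $\Pr_0$ are
$$p_v(z)=\psi_{\sigma^2}(y-\varphi'a_v)/\psi_s(y).$$

**Lemma 5** *For every $\delta$, condition* (A3) *implies* (A2)(b) *and* (c)*, with $K_0$ depending only on $\delta,\delta_0,\sigma$. Each evaluation needs only $y_t$ and one inner product with $\varphi_t$.*

*Proof* Let $H_i$ be the orthonormal Hermite polynomials. In regime $u$, the variables $y/\sqrt s$ and $\varphi'a_v$ are jointly normal with unit variances and correlation $a_u'a_v/\sqrt s$. Therefore
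$$g=2^{-j}\sum_{i=0}^j\binom ji s^{i/2}H_i(y/\sqrt s)H_i(\varphi'a_v)$$
has mean $((1+a_u'a_v)/2)^j=(1-|a_u-a_v|^2/4)^j$. Choose $j$ so that this is at most $\eta/2$ for $u\neq v$. By the Cauchy–Schwarz inequality, $Eg^2$ is bounded in terms of $j$ and $\sigma$. Let $f_v$ be $g$ clipped at $\pm K_0$. Clipping changes the mean by at most $Eg^2/K_0$, which is at most $\eta/2$ for large $K_0$.

Condition (c) holds because $y-\varphi'x$ is centered normal with variance at most $\sigma^2+4$. The last assertion is clear from the formulas. □

A *query algorithm* sees all past $y_t$ for free. It learns about a past regressor by choosing any $w\in\mathbb R^d$ and receiving $\varphi_t'w$, at unit cost. It may output any $x_n\in\mathbb R^d$, and its memory and other computation are unrestricted. Its cost $W$ is defined by (2.2), and its error is
$$\mathrm{MSE}=\limsup_{n\to\infty}\frac1n\sum_{t<n}E|x_t-a_{\theta_t}|^2.$$
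Define
$$\Gamma=E\Big|\sum_v\pi_0(v)a_v\Big|^2,\qquad B=\frac{\big\|\sum_v\nu_va_va_v'\big\|}{\min_v\nu_v}\ge1,$$
where $\|\cdot\|$ is the operator norm. The Bayes error is $1-\Gamma$. The zero estimate has error 1. The averaged optimum $\sum_v\nu_va_v$, which is the LMS limit in [19], has error at least $1-B/m$.

**Theorem 2** *Assume* (A1)*,* (A2)(a) *and* (A3)*. There is a constant $K$, depending only on $\delta,\delta_0,\sigma$, for which the following hold.*

(i) *Some query algorithm has $\mathrm{MSE}\le1-\Gamma+K/\sqrt{\log m}$ and $W\le K\ell^8G$.*

(ii) *Every query algorithm with $\mathrm{MSE}\le1-\delta$ has*
$$1+W\ge\frac{G}{KB\ell^8}.$$

Part (i) follows from Theorem 1 and Lemma 5, because $F_v(x)=\sigma^2+|x-a_v|^2$. Part (ii) is proved in Sect. 4.2.

*Remark 1* Since $\|\sum_va_va_v'\|\le B$, we have $\Gamma\le B\Pr(R_0=1)$. For bounded $B$, condition (A2)(a) therefore holds, with a smaller $\delta$, whenever some algorithm achieves a fixed gain.

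### 4.2 Obstacles and a change of measure

The idea is that the true state occasionally falls far down the list. After each such fall, the answers to a limited number of queries look like pure noise.

Let $N\in\{1,\dots,m\}$ maximize $N\Pr(R_{0,T}\ge N)$. Call the maximum $M$, and put $\beta=M/N=\Pr(R_{0,T}\ge N)$. Then $M\ge1$ and $G_T\le M(1+\log m)\le M\ell$. By Lemma 4,
$$M\ge G/(2T^2\ell). \tag{4.2}$$

Call $O_t=\{R_{t-T,t}\ge N\}$ an *obstacle* at time $t$. Let $b_t$ be the $N$th largest entry of $\pi_{t-T,t}$. The sequence $\Pr(R_{0,T}=j)$ is nonincreasing in $j$, and $\Pr(R_{0,T}\ge\lceil N/2\rceil)\le2\beta$ by the choice of $N$. Hence
$$Eb_t=\Pr(R_{0,T}=N)\le4\beta/N. \tag{4.3}$$
Stationarity gives $\sum_uP^i(u,v)\le\nu_v/\min_u\nu_u$. So for $j\ge t$ and every unit vector $w$,
$$E\big[I_{O_t}(w'a_{\theta_j})^2\mid\mathcal G_{t-T,t}\big]\le b_t\sum_{u,v}P^{j-t}(u,v)(w'a_v)^2\le Bb_t. \tag{4.4}$$

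Let $\xi_n=(x_n'a_{\theta_n})^2/|x_n|^2$, with $\xi_n=0$ if $x_n=0$. Then
$$0\le\xi_n\le1,\qquad1-|x_n-a_{\theta_n}|^2\le\xi_n. \tag{4.5}$$

**Lemma 6** *Let $0\le t\le n$, and let $D\ge1$ be an integer. Let $U$ be the event that, by the end of stage $n$, fewer than $D$ queries have been made on samples of index at least $t$. Then*
$$E\big[\xi_nI_{O_t\cap U}\big]\le K\beta\sqrt{BD\log(n-t+2)/N}.$$

*Proof* Stop the algorithm and let it output zero if it attempts a $D$th such query. It suffices to bound $E[\xi_nI_{O_t}]$ for the stopped algorithm. Give it all samples before $t$ for free. By Gram–Schmidt orthogonalization, we may suppose that its queries on each later sample are orthonormal.

Let $\widetilde\Pr$ be the law under which $z_t,\dots,z_{n-1}$ are replaced by independent draws from $\Pr_0$, independent of everything else. Let $\mathcal H$ be generated by the whole chain, the samples before $t$, the values $y_t,\dots,y_{n-1}$, and the algorithm's randomness. Since $|a_v|=1$, the two laws agree on $\mathcal H$. Also $O_t\in\mathcal H$.

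For $t\le j<n$, define
$$\omega_j=\sum_w(w'a_{\theta_j})^2\le1,\qquad\zeta_j=\sum_w(w'a_{\theta_j})(\varphi_j'w),$$
where $w$ runs over the queries on sample $j$. Under $\widetilde\Pr$ and given $\mathcal H$, the successive answers are independent standard normal variables. The unqueried components of the regressors remain independent and standard normal given those answers.

Integrating the unqueried components out of $\prod_jp_{\theta_j}(z_j)$ shows that the likelihood ratio of the answers is
$$Z=\prod_j\frac{\psi_{s-\omega_j}(y_j-\zeta_j)}{\psi_s(y_j)}.$$
Use $\frac1{s-\omega}=\frac1s+\frac{\omega}{s(s-\omega)}$ and $\sigma^2\le s-\omega_j\le s$ to obtain
$$-\log Z\le\sum_j\Big[-\frac{y_j\zeta_j}s+K\big(\zeta_j^2+\omega_jy_j^2\big)\Big].$$
Each $\zeta_j$ is a martingale transform of the answers. Thus $\widetilde E[\zeta_j\mid\mathcal H]=0$ and $\widetilde E[\zeta_j^2\mid\mathcal H]=\widetilde E[\omega_j\mid\mathcal H]$.

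Put $Y=1+\max_{t\le j<n}y_j^2$, with $Y=1$ if $n=t$. The conditional relative entropy $\widetilde E[-\log Z\mid\mathcal H]$ is then at most $K\widetilde E[Y\sum_j\omega_j\mid\mathcal H]$. Apply Pinsker's inequality given $\mathcal H$, integrate over $O_t$, and use the Cauchy–Schwarz inequality:
$$E[\xi_nI_{O_t}]\le\widetilde E[\xi_nI_{O_t}]+K\Big(\beta\,\widetilde E\Big[I_{O_t}Y\sum_j\omega_j\Big]\Big)^{1/2}. \tag{4.6}$$

Under $\widetilde\Pr$, condition on $\mathcal G_{t-T,t}$, the replaced samples and the algorithm's randomness. This fixes every query, its sample index, and the output. The conditional law of the chain is the same as given $\mathcal G_{t-T,t}$ alone, so (4.4) applies to each query and to $x_n/|x_n|$. Moreover $Y$ is independent of $b_t$, and $EY\le K\log(n-t+2)$. By (4.3),
$$\widetilde E[\xi_nI_{O_t}]\le\min\Big\{\beta,\frac{4\beta B}N\Big\}\le2\beta\sqrt{\frac BN},\qquad\widetilde E\Big[I_{O_t}Y\sum_j\omega_j\Big]\le\frac{K\beta BD\log(n-t+2)}N.$$
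Substitution in (4.6) proves the lemma. □

*Proof of Theorem 2*(ii) We may assume $W<\infty$. Let $i_0=\lceil2\beta^{-1}\log(4/\delta)\rceil$ and $n_0=2Ti_0$. Then $i_0\beta\le K$ and $n_0\le KT/\beta\le KTm$, so $\log(n_0+2)\le K\ell$.

Fix $n\ge n_0$ and consider the times $t_i=n-2Ti$, $0\le i<i_0$. The event $O_t$ depends only on $\theta_{t-T}$, $\theta_t$ and $z_{t-T},\dots,z_{t-1}$. By (A1), its probability given $\mathcal G_{t-2T,t-2T}$ is at least $\beta/2$. Hence the probability of no obstacle at any $t_i$ is at most $(1-\beta/2)^{i_0}\le\delta/4$.

All queries on samples of index at least $t_i$ are made after stage $n-n_0$. Markov's inequality and Lemma 6, summed over $i$, give a constant $K_1$ such that
$$E\xi_n\le\frac\delta4+\frac1D\sum_{j=n-n_0+1}^nEc_j+K_1\sqrt{\frac{BD\ell}N}.$$
Average over $n$ and use (4.5):
$$\delta\le\frac\delta4+\frac{n_0W}D+K_1\sqrt{\frac{BD\ell}N}.$$
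Take $D=\lfloor\delta^2N/(16K_1^2B\ell)\rfloor$. If $D\ge1$, then
$$W\ge\frac{\delta D}{2n_0}\ge\frac{N\beta}{KB\ell T}=\frac M{KB\ell T}.$$
If $D=0$, then $M\le N\le KB\ell$. In both cases $1+W\ge M/(KB\ell T)$. Now (4.2) and $T\le K\ell^2$ finish the proof. □

*Remark 2* Suppose that the transition matrix contains a perturbation $\varepsilon Q$, as in [19], where $Q$ has off-diagonal entries at least $1/m$. Then $G\ge G_1\ge\varepsilon(m-1)/2$. The perturbation is absent from the limit equations of [19], but it can dominate the cost of tracking.

## 5 Example and discussion

### 5.1 A parameter that branches $k$ ways

Fix $\sigma>0$ and an integer $k\ge2$. Constants may now depend on both. We consider a sequence of models with $m\to\infty$.

**(A4)** Conditions (A1) and (A3) hold with $\tau=m^{o(1)}$ and orthonormal $a_v$. The matrix $P$ is doubly stochastic, and each row has exactly $k$ nonzero entries, all equal to $1/k$. For some $1\le\alpha=m^{o(1)}$,
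$$P^t(u,v)\le\alpha(k^{-t}+m^{-1})\quad\text{for all }t\ge0\text{ and all }u,v. \tag{5.1}$$

Under (A4), $B=1$. Condition (5.1) says that the chain spreads almost as fast as $k$-fold branching permits.

For example, let $\theta_{n+1}=k\theta_n+\epsilon_n\bmod m$, with independent $\epsilon_n$ uniform on $\{0,\dots,k-1\}$. After $t$ steps the state is $k^t\theta_0$ plus a uniform element of $\{0,\dots,k^t-1\}$, modulo $m$. Hence $|P^t(u,v)-1/m|\le k^{-t}$, and we may take $\alpha=1$ and $\tau=\lceil\log_k(2m)\rceil$. This chain moves at all but a fraction $O(1/m)$ of the steps.

**Theorem 3** *Assume* (A4)*, and let $\chi=\sigma^{-2}/(k^2-1)$.*

(i) *If $\chi\le1$, then $\Gamma\to0$. No algorithm, whatever its cost, improves on the averaged optimum by more than $o(1)$.*

(ii) *If $\chi>1$, then $\liminf\Gamma>0$ and $G=m^{(2-\chi)_++o(1)}$. The algorithm of Sect. 2.2 has $\mathrm{MSE}\le1-\Gamma+o(1)$ and $W\le m^{(2-\chi)_++o(1)}$. If $\chi\ge2$, it has $W\le K\ell^{14}$.*

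(iii) *If $1<\chi<2$ and $\delta>0$ is fixed, every query algorithm with $\mathrm{MSE}\le1-\delta$ has $W\ge m^{2-\chi-o(1)}$.*

The proof rests on three lemmas. A *path* will mean a sequence of states whose transitions all have positive probability. Let $\mathcal K$ be generated by the chain and all pairs $(y_t,\varphi_t'a_{\theta_t})$. For orthonormal values, the variables $\varphi_t'a_v$ with $v\ne\theta_t$ are independent standard normal given $\mathcal K$. Also $\Gamma=E|\pi_0|^2$, with the Euclidean norm.

Let $h$ be the entropy rate of the chain, and put
$$C=\tfrac12\log(1+\sigma^{-2})=E\log p_{\theta_0}(z_0).$$

**Lemma 7** *Under* (A3) *with orthonormal values, $\Gamma\ge\sigma^2(e^{C-h}-1)$. Under* (A4)*,*
$$\limsup\Gamma\le4(3+\sigma^2)(C-\log k)_+.$$

*Proof* The filter recursion gives
$$\pi_1(\theta_1)\ge\frac{\pi_0(\theta_0)\,p_{\theta_0}(z_0)\,P(\theta_0,\theta_1)}{\sum_v\pi_0(v)p_v(z_0)}.$$
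Take logarithms and expectations. The terms $E\log\pi_n(\theta_n)$ are finite and cancel by stationarity. A Gaussian integration gives $E_0p_up_v=1+\sigma^{-2}I_{\{u=v\}}$. By Jensen's inequality,
$$C-h\le\log E\sum_v\pi_0(v)p_v(z_0)=\log(1+\sigma^{-2}\Gamma).$$
This is the first claim.

For the second, let $q$ be a probability vector and $p=\sum_vq(v)p_v$. The function $f=y\,\varphi'\sum_vq(v)a_v/|q|$ has mean $|q|$ under $p$ and mean zero under $\Pr_0$. Its second moment is at most $3+\sigma^2$ under both. Hence
$$|q|^2\le E_0\big[f^2(\sqrt p+1)^2\big]\;E_0(\sqrt p-1)^2\le4(3+\sigma^2)E_0[p\log p]. \tag{5.2}$$

Let $n=\lfloor\log_km\rfloor$ and
$$Z=k^{-n}\sum_u\prod_{t<n}p_{u_t}(z_t),$$
summed over paths $u_0=\theta_0,u_1,\dots,u_n$. This is the density of $(z_0,\dots,z_{n-1})$ given $\theta_0$. Jensen's inequality gives $E|\pi_{0,t}|^2\ge\Gamma$. The chain rule for relative entropy and (5.2) then give
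$$n\Gamma\le4(3+\sigma^2)E\log Z\le4(3+\sigma^2)E\log E[Z\mid\mathcal K]. \tag{5.3}$$

The variables $X_t=\log p_{\theta_t}(z_t)-C$ are centered, i.i.d., independent of the chain, and have an exponential moment. In $E[Z\mid\mathcal K]$, each factor with $u_t\ne\theta_t$ is replaced by one.

Group the paths by the last $j<n$ with $u_j=\theta_j$ and by their initial part $u_0,\dots,u_j$. By (5.1), there are at most $2\alpha n$ groups. Each contributes at most
$$k^{-j}e^{C(j+1)+X_U}\le\exp\{C+n(C-\log k)_++X_U\},$$
where $X_U=\sum_{t\in U}X_t$ and $U$ is the group's set of meeting times before $n$. These sets are determined by the chain. For every small $\epsilon>0$, the exponential moment bound for a maximum gives
$$E\max_UX_U\le\epsilon^{-1}\log(2\alpha n)+K\epsilon n.$$
Since $\log(2\alpha n)=o(n)$, we obtain $E\log E[Z\mid\mathcal K]\le n(C-\log k)_++o(n)$. Insert this in (5.3). □

The two bounds on $G$ use a common factorization. Suppose $\chi>1$. For $0<\rho\le\chi-1$, put $s_\rho=(1+\rho)\sigma^2$ and
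$$g_v(z)=\psi_{s_\rho}(y-\varphi'a_v)/\psi_{1+s_\rho}(y).$$
Then $E_0[g_v\mid y]=1$. Direct substitution gives
$$p_v(z)=\Lambda(y)\,g_v(z)^{1+\rho},\qquad\Lambda(y)=(1+1/s_\rho)^{-\rho/2}\,\frac{\psi_{(1+s_\rho)/(1+\rho)}(y)}{\psi_s(y)}. \tag{5.4}$$
In particular $E_0\Lambda\le k^{-\rho}$, with equality when $\rho=\chi-1$.

**Lemma 8** *Assume* (A3) *with orthonormal values, and suppose that every state has at most $k$ successors. If $\chi>1$, then $G_n\le(1+kn)m^{(2-\chi)_+}$ for all $n$.*

*Proof* Take $\rho=\min(\chi-1,1)$. Give each state $v$ the score $\max\prod_{t<n}g_{u_t}(z_t)$, the maximum being over paths from $u_0=\theta_0$ to $u_n=v$. Unreachable states have score zero. Let $R$ be the position of $\theta_n$ in decreasing order of score. Then $G_n\le ER$.

Suppose that $v\ne\theta_n$ scores at least as much as $\theta_n$. Let $n-j$ be the last time at which a best path $u$ to $v$ meets the chain. Replacing the rest of $u$ by the true path gives a path to $\theta_n$. Therefore
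$$\prod_{n-j<t<n}g_{u_t}(z_t)\ge\prod_{n-j<t<n}g_{\theta_t}(z_t). \tag{5.5}$$
Let $N_j$ count the paths on $[n-j,n]$ that start at $\theta_{n-j}$, avoid the chain afterwards, and satisfy (5.5). Then $R\le1+\sum_{j=1}^nN_j$. Markov's inequality gives
$$E[N_j\mid\mathcal K]\le k^j\prod_{n-j<t<n}g_{\theta_t}(z_t)^{-1}.$$

By (5.4), $E[g_{\theta_t}(z_t)^{-\rho}\mid\theta_t]=E_0\Lambda\le k^{-\rho}$. Since $\rho\le1$, Jensen's inequality yields $EN_j^\rho\le k^{j\rho}k^{-(j-1)\rho}\le k$. Thus $ER^\rho\le1+kn$. Finally, $R\le m^{1-\rho}R^\rho$. □

**Lemma 9** *Under* (A4) *with $1<\chi<2$, $G\ge m^{2-\chi-o(1)}$.*

*Proof* Take $\rho=\chi-1$. Let $\Pr_1$ be the law under which the samples are i.i.d. with density $k^\rho\Lambda(y)$ with respect to $\Pr_0$. This changes only the variance of $y$.

Given $y$, weighting by $g_v$ makes $\varphi'a_v$ normal with mean $y/(1+s_\rho)$ and variance $s_\rho/(1+s_\rho)=k^{-2}$. The formula for the relative entropy of two normal laws gives
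$$0\le\iota:=E_1[g_v\log g_v]=\log k-\Delta,\qquad\Delta=\frac{\rho}{2(1+\rho)(1+s_\rho)}>0.$$

Let $n=\lceil\Delta^{-1}\log m\rceil$, and fix the initial state $u_0$. Call a path $u_0,\dots,u_n$ *good* if, for every interval $U\subset\{0,\dots,n-1\}$,
$$\Big|\sum_{t\in U}\big(\log g_{u_t}(z_t)-\iota\big)\Big|\le n^{2/3}.$$
Let $\mathcal N$ be the number of distinct endpoints of good paths.

*Reduction to counting endpoints.* Let $Z(v)$ be the sum of $k^{-n}\prod_{t<n}p_{u_t}(z_t)$ over paths ending at $v$. Arrange these numbers as $Z_{(1)}\ge Z_{(2)}\ge\cdots$. Then
$$E[R_{0,n}\mid\theta_0=u_0]=E_0\sum_jjZ_{(j)}.$$
By (5.4), the endpoint $v$ of a good path satisfies
$$Z(v)\ge e^{-(1+\rho)(n\Delta+n^{2/3})}\prod_{t<n}k^\rho\Lambda(y_t).$$
The product is the density of $\Pr_1$, so
$$E[R_{0,n}\mid\theta_0=u_0]\ge m^{-1-\rho-o(1)}E_1\mathcal N^2. \tag{5.6}$$
It remains to show that $E_1\mathcal N\ge m^{1-o(1)}$.

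*First moment.* Let $X(v)$ be the sum of $k^{-n}\prod_{t<n}g_{u_t}(z_t)$ over good paths ending at $v$. After weighting by this product for a fixed path, the variables $\log g_{u_t}(z_t)$ are i.i.d. with mean $\iota$ and finite variance. Kolmogorov's maximal inequality gives
$$\sum_vE_1X(v)=1-O(n^{-1/3}). \tag{5.7}$$

*Second moment.* The sum $\sum_vE_1X(v)^2$ is an expectation over two independent runs $u,\tilde u$ of the chain from $u_0$, restricted to $u_n=\tilde u_n$. Put $r=\lfloor\log_km\rfloor$. Attach to the pair a sequence of meeting times as follows.

Start with $t_0=0$. If the paths meet in $(t_i,t_i+r]$, let $t_{i+1}$ be the last such meeting and call the step *short*. Otherwise let $t_{i+1}$ be the next meeting and call the step *long*. Stop at $n$. Since $t_{i+2}>t_i+r$, there are at most $2n/r+2\le K$ steps. So there are at most $(n+1)^K=m^{o(1)}$ possible sequences.

Fix a sequence with $j$ long steps and with short steps of total length $D$. All meetings lie in the short steps or at the points $t_i$. These times form at most $K$ intervals containing at most $D+K$ points in total. If $\tilde u$ is good, the product of its factors $g_{\tilde u_t}(z_t)$ at those times is at most $m^{o(1)}e^{\iota D}$. The remaining factors of $\tilde u$ and all the factors of $u$ are independent with mean one, given the $y_t$. Hence the pair has expected weight at most $m^{o(1)}e^{\iota D}$.

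Given $u$, apply (5.1) to $\tilde u$ over each step. A short step of length $i$ has probability at most $2\alpha k^{-i}$, and a long step has probability at most $2\alpha/m$. The sequence therefore contributes at most
$$m^{o(1)}e^{\iota D}k^{-D}m^{-j}=m^{o(1)}e^{-\Delta D}m^{-j}.$$
Either $j\ge1$ or $D=n$, so this is at most $m^{-1+o(1)}$. Summing over sequences gives $\sum_vE_1X(v)^2\le m^{-1+o(1)}$.

The Cauchy–Schwarz inequality and (5.7) now yield
$$E_1\mathcal N\ge\frac{\big(\sum_vE_1X(v)\big)^2}{\sum_vE_1X(v)^2}\ge m^{1-o(1)}.$$
All estimates are uniform in $u_0$. By (5.6), $G\ge G_n\ge m^{1-\rho-o(1)}$. □

*Proof of Theorem 3* Here $h=\log k$, and $C>\log k$ exactly when $\chi>1$. Lemma 7 gives (i). For $\chi>1$, it gives
$$\Pr(R_0=1)\ge\Gamma\ge\sigma^2(e^C/k-1)>0.$$
So (A2) holds with constants independent of $m$, by Lemma 5. Lemmas 4 and 8 give $G\le K\ell^6m^{(2-\chi)_+}$. Lemma 9 gives the matching lower bound when $\chi<2$, and $G\ge1$ does so otherwise. Parts (ii) and (iii) now follow from Theorem 2, after decreasing $\delta$ if necessary. □

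*Remark 3* The upper bound did not use (5.1). For orthonormal values and $\chi>1$, every chain satisfying (A1) with at most $k$ successors per state has $h\le\log k$. It can therefore be tracked to within $K/\sqrt{\log m}$ of the Bayes error at cost $K\ell^{14}m^{(2-\chi)_+}$. Among such chains with $\tau=m^{o(1)}$, those in (A4) have the largest exponent.

*Remark 4* Let the $a_v$ be the coordinate vectors of $\mathbb R^m$, and assume (A4). A step of a search of width $N$ takes $O(kN\log m)$ arithmetic operations and comparisons, and its proposal has at most $N$ nonzero coordinates. Conversely, reading a coordinate of $\varphi_t$ is a query. So for $\chi>1$, the exponent $(2-\chi)_+$ is also that of the optimal average running time, with unit-cost real operations and random access to the data. This exponent is less than one, whereas a single LMS update takes order $m$ operations.

### 5.2 Discussion and extensions

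For the models in (A4), the advice of [19] to settle for the averaged system is asymptotically optimal among all algorithms when $\chi\le1$. When $1<\chi<2$, it remains optimal among algorithms using at most $m^{2-\chi-\epsilon}$ queries per step, for any fixed $\epsilon>0$. With $m^{(2-\chi)_++\epsilon}$ queries per step and $\chi>1$, it is strictly suboptimal, and the whole gain of the Bayesian filter is available in the limit. The frequency of the jumps is the same in all three cases.

The results have several limits. We have addressed the cost of Bayesian tracking and not its dependence on the model. The lower bound applies also to algorithms that must learn the model, but our algorithm uses $P$, the observation laws and $G$. The cost is a long-run average, and individual stages can be expensive. In the general setting of Theorem 1, the bookkeeping and the computation of $x[q]$ are not counted.

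We have not optimized the powers of $\ell$, and the bounds are informative only when $m$ is large and the chain mixes quickly. The lower bound is proved for the regression model alone. Some factor like $B$ is unavoidable there, because $d$ queries reveal an entire regressor. When $m$ is much larger than $d$, a matching bound on running time would need an argument that goes beyond counting queries.
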